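# The Ramp Model for Binary Responses Can Be Estimated Faster than Root-N

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ramp model, a linear probability model clipped to the unit interval. Chen, Martin and Wooldridge estimate it by nonlinear least squares (NLS) and obtain a normal limit at rate $\sqrt N$. We show that, when the model is correct and a standard support condition holds, the optimal rate is $\sqrt{N\log N}$. Maximum likelihood attains this rate with the optimal variance, so NLS has asymptotic efficiency zero. We characterize exactly the regressor distributions for which the model is locally asymptotically normal. We also give a trimmed weighted least squares estimator that is asymptotically normal without any continuous regressor and is asymptotically never less precise than NLS. Under misspecification, we show that the existing NLS variance formula omits a term, and we correct it.

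## 1. Introduction

Fitted values from a linear probability model can fall outside the unit interval. The simplest repair is to clip them at zero and one, which gives the piecewise linear *ramp model* of Horowitz and Savin (2001). Horrace and Oaxaca (2006) show that OLS is generally inconsistent for the coefficients of this model once the clipping binds. Horrace and Oaxaca (2003) propose a sequential least squares procedure as a remedy.

Chen, Martin and Wooldridge (2023), henceforth CMW, connect iterated trimming of the sample to nonlinear least squares (NLS) and supply a distribution theory. Their main result, Theorem 2, says that NLS is $\sqrt N$-asymptotically normal with a simple sandwich variance, whether or not the ramp model is correct. The theorem is unchanged in their December 2026 revision, and to our knowledge it is the best available result for this model. CMW regard ordinary maximum likelihood as infeasible. The constrained version they cite, due to Delle Site and Parmar (2024), forces every fitted index into $[0,1]$.

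In this paper we show that $\sqrt N$ is not the best rate. Near the two kinks of the ramp, the variance of the outcome vanishes while the slope of its mean does not. Observations there are unusually informative, and NLS gives them no extra weight. We obtain three improvements on the CMW theorem.

1. **The optimal rate and variance.** When the model is correct and a standard support condition holds, the maximum likelihood estimator (MLE) is asymptotically normal at rate $\sqrt{N\log N}$. No estimator improves on its rate or variance in the local minimax sense. Average partial effects (APEs) are then estimated, to first order, as if the coefficients were known. These results follow from a necessary and sufficient condition for local asymptotic normality.
2. **Weaker assumptions.** When the model is correct, one weighted regression on a trimmed sample is asymptotically normal without CMW's continuous regressor. Its asymptotic variance never exceeds that of NLS, and it attains the optimal rate and variance in the setting of item 1.
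3. **Valid inference under misspecification.** Here the CMW variance formula is incorrect, and the coverage of the resulting confidence intervals can be arbitrarily close to zero. We derive the correct variance and estimate it consistently.

A specification test combines the trimmed estimator with NLS. The result is a single estimator that is asymptotically at least as good as NLS in every population allowed by CMW.

The rate $\sqrt{N\log N}$ is known in other problems. Woodroofe (1972) found it for a scalar location parameter when the density vanishes linearly at an endpoint, and Weiss and Wolfowitz (1973) proved efficiency in that setting. See also Ibragimov and Has'minskii (1981). Groeneboom and Hendrickx (2018) observe that uniform errors can make the Fisher information infinite in current status regression, but do not develop estimation theory for infinite information. Our condition for local asymptotic normality is related to the criteria of Oosterhoff and van Zwet (1979) for likelihood ratios and of Hahn and Klass (1980) for matrix-normalized sums.

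Section 2 sets out the population model. Section 3 gives the limiting distribution of NLS. Section 4 contains the results for maximum likelihood, and Section 5 those for the trimmed estimator. Section 6 works through examples, and Section 7 discusses what the results mean in practice. Proofs are collected in the Appendix.

## 2. The Ramp Model and Its Fisher Information

Let $y\in\{0,1\}$, and let $x$ be a $1\times K$ vector with $x_1\equiv1$, so that $\|x\|\ge1$. The ramp function is $R(r)=\min\{\max\{r,0\},1\}$. Let $\beta_o$ minimize
$$Q(\beta)=E[(y-R(x\beta))^2]$$
over a compact set $\mathcal B$. The NLS estimator $\hat\beta$ minimizes the sample analogue over $\mathcal B$. We call the model *correct* if
$$P(y=1\mid x)=R(x\beta_o).\tag{2.1}$$

Throughout we write
$$z=x\beta_o,\qquad \iota=1\{0<z<1\},\qquad \kappa=\min\{|z|,|z-1|\},\qquad u=y-R(z).$$
Thus $\kappa$ is the distance from the index to the nearer kink. Define
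$$A=E[x'x\,\iota],\qquad \Omega=E[x'x\,u^2\iota].$$
Inequalities between symmetric matrices refer to the positive semidefinite order, and $>0$ means positive definite.

**Assumption 1.** The observations $(y_i,x_i)$ are i.i.d., $\beta_o$ is the unique minimizer of $Q$ over $\mathcal B$, $E\|x\|^2<\infty$, and $A>0$.

Because $u\ne0$ whenever $\iota=1$, it follows that $\Omega>0$. CMW impose Assumption 1, interiority of $\beta_o$, and the presence of a continuous regressor with a nonzero coefficient. Their Theorem 2 states that
$$\sqrt N(\hat\beta-\beta_o)\Rightarrow\mathcal N(0,A^{-1}\Omega A^{-1}).\tag{2.2}$$

Some of our results also use smoothness of the population at the kinks.

**Assumption 2.** For some $\delta\in(0,1/2)$, the index $z$ has a density $f$ on $U=[-\delta,\delta]\cup[1-\delta,1+\delta]$. The finite measures
$$\mu_r=f(r)\,P((x,y)\in\cdot\mid z=r)$$
satisfy $\sup_{r\in U}\int\|x\|^3\,\mathrm d\mu_r<\infty$, and $\mu_r\to\mu_j$ weakly as $r\to j$, for $j=0,1$.

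Under Assumption 2, define
$$J=f(0)\,E[x'x\mid z=0]+f(1)\,E[x'x\mid z=1].\tag{2.3}$$

Assumption 2 follows from familiar conditions. Suppose some $x_k$ has a nonzero coefficient and, given the other regressors $x_{-k}$, a bounded density $g$ that is continuous in $x_k$. Suppose also that $P(y=1\mid x)$ is continuous in $x_k$ and that $E\|x\|^3<\infty$. Then $\mu_r$ is obtained by setting $x_k=(r-x_{-k}\beta_{-k,o})/\beta_{ko}$ and weighting the law of $x_{-k}$ by $g/|\beta_{ko}|$. Dominated convergence gives Assumption 2.

If $g$ is also positive everywhere, which is the usual support condition in binary choice, then $J>0$. Indeed, $t'Jt=0$ implies
$$x_{-k}t_{-k}+t_k(j-x_{-k}\beta_{-k,o})/\beta_{ko}=0\quad\text{a.s., for }j=0,1.$$
Subtracting the two equations gives $t_k=0$, and then $A>0$ gives $t=0$.

When the model is correct, the score and the Fisher information are
$$s=\frac{x\,(y-z)}{z(1-z)}\,\iota,\qquad E[s's]=E\left[\frac{x'x}{z(1-z)}\,\iota\right],\tag{2.4}$$
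where expressions multiplied by $\iota$ are zero when $\iota=0$. If $J>0$, the information diverges logarithmically in every direction. This is the source of the faster rate.

## 3. When Is the NLS Sandwich Formula Correct?

Formula (2.2) treats $2A$ as the Hessian of $Q$. However, a change in $\beta$ also moves observations across the kinks. If their residuals do not have mean zero, they contribute to the Hessian through the matrix
$$B=f(0)\,E[y\,x'x\mid z=0]+f(1)\,E[(1-y)\,x'x\mid z=1].\tag{3.1}$$

Let $\hat A$ and $\hat\Omega$ be the sample analogues of $A$ and $\Omega$ at $\hat\beta$. With $H(r)=\max\{1-|r|,0\}$ and a bandwidth $b$, let
$$\hat B=\frac1{Nb}\sum_{i=1}^N x_i'x_i\left[y_iH\!\left(\frac{x_i\hat\beta}{b}\right)+(1-y_i)H\!\left(\frac{x_i\hat\beta-1}{b}\right)\right].$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\beta_o$ is interior to $\mathcal B$, and $A-B$ is nonsingular. Then, whether or not the model is correct,*
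$$\sqrt N(\hat\beta-\beta_o)\Rightarrow\mathcal N\big(0,(A-B)^{-1}\Omega(A-B)^{-1}\big).\tag{3.2}$$
*This agrees with (2.2) if and only if $B=0$. If $b\to0$ and $Nb^4\to\infty$, then $(\hat A-\hat B)^{-1}\hat\Omega(\hat A-\hat B)^{-1}$ is consistent for the variance in (3.2).*

A correct model has $B=0$, so (2.2) stands in that case. By contrast, $B\neq0$ if the index has positive density at a kink and the response probability there lies strictly between zero and one, as it does under probit or logit. Section 6.2 gives an explicit counterexample to (2.2).

## 4. The ML Estimator of the Ramp Model

In this section the model is correct. With the conventions $\log0=-\infty$ and $0\log0=0$, the log-likelihood is
$$L_N(\beta)=\sum_{i=1}^N\big[y_i\log R(x_i\beta)+(1-y_i)\log R(1-x_i\beta)\big].$$
It is concave because $\log R$ is concave, as in Pratt (1981). Let $\tilde\beta$ be any measurable maximizer over $\mathbb R^K$.

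One can compute $\tilde\beta$ by maximizing $\sum_i\log r_i$ over $(\beta,r)$ subject to
$$0\le r_i\le1,\qquad r_i\le y_ix_i\beta+(1-y_i)(1-x_i\beta).$$
The feasible vectors $r$ form a bounded projection of a polyhedron. This set is compact and contains $(1/2,\dots,1/2)$, so the MLE exists in every sample.

Two functions of $t\in\mathbb R^K$ govern its behavior:
$$V(t)=E\min\{(st)^2,1\},\qquad T(t)=E\big[|xt|\,1\{|xt|>\kappa\}\big].\tag{4.1}$$
The first is a truncated Fisher information. The second measures the observations that a move from $\beta_o$ to $\beta_o\pm t$ pushes across a kink. Our key condition is that the second be negligible relative to the first:
$$T(t)/V(t)\to0\quad\text{as }t\to0.\tag{4.2}$$

The model is *locally asymptotically normal* (LAN) at $\beta_o$ if there are nonsingular matrices $D_N$ and random vectors $Z_N\Rightarrow Z\sim\mathcal N(0,I_K)$ such that, for every $\theta\in\mathbb R^K$,
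$$\Lambda_N(\theta)\equiv L_N(\beta_o+D_N\theta)-L_N(\beta_o)=\theta'Z_N-\tfrac12\|\theta\|^2+o_p(1).\tag{4.3}$$
Matrix normalization allows different rates in different directions. We write $E_\theta$ for expectation when the coefficient is $\beta_o+D_N\theta$ and the law of $x$ is unchanged.

**Theorem 2.** *Suppose Assumption 1 holds and the model is correct. Then the model is LAN at $\beta_o$ if and only if (4.2) holds. In that case there are nonsingular matrices $D_N$ with*
$$NV(D_N\theta)\to\|\theta\|^2\quad\text{for all }\theta,\tag{4.4}$$
*and every such sequence has the following properties.*

*(i) $\|D_N\|=O(N^{-1/2})$ and $D_N^{-1}(\tilde\beta-\beta_o)\Rightarrow\mathcal N(0,I_K)$.*

*(ii) For every sequence of estimators $b_N$ and every loss $\ell\ge0$ with closed, convex, symmetric sublevel sets,*
$$\lim_{M\to\infty}\liminf_{N\to\infty}\sup_{\|\theta\|\le M}E_\theta\,\ell\big(D_N^{-1}(b_N-\beta_o)-\theta\big)\ge E\ell(Z).$$
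*The MLE attains equality when $\ell$ is also bounded and continuous.*

The textbook proof for maximum likelihood does not apply, because the likelihood has kinks and the score may have infinite variance. The argument in the Appendix uses truncation and concavity instead. The next theorem verifies (4.2) and identifies the rate.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the model is correct. Then (4.2) holds, whatever the rank of $J$. If $J>0$, then $D_N=(\tfrac12JN\log N)^{-1/2}$ satisfies (4.4), so that*
$$\sqrt{N\log N}\,(\tilde\beta-\beta_o)\Rightarrow\mathcal N(0,2J^{-1}).\tag{4.5}$$
*This rate and variance are optimal in the sense of Theorem 2(ii), even if the distribution of $x$ is known.*

When $J>0$, the ratio of the MLE's asymptotic variance to that of NLS therefore tends to zero for every coefficient.

Inference requires neither knowledge of the rate nor an estimate of a density. Let $\tilde z_i=x_i\tilde\beta$ and
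$$\tilde\Sigma=\sum_{i:\,0<\tilde z_i<1}x_i'x_i\left(\frac{y_i-\tilde z_i}{\tilde z_i(1-\tilde z_i)}\right)^2.$$

**Theorem 4.** *Suppose Assumption 1 and (4.2) hold and the model is correct. Then $D_N'\tilde\Sigma D_N\overset p\to I_K$ for any $D_N$ satisfying (4.4). For every nonzero row vector $a$,*
$$\frac{a(\tilde\beta-\beta_o)}{(a\tilde\Sigma^{-1}a')^{1/2}}\Rightarrow\mathcal N(0,1).$$
*Moreover, $2[L_N(\tilde\beta)-L_N(\beta_o)]\Rightarrow\chi^2_K$.*

We now turn to the APEs. The partial effect of $x_k$ is
$$PE_k(x,\beta)=\begin{cases}\beta_k1\{0<x\beta<1\},&x_k\text{ continuous},\\ R(x_{-k}\beta_{-k}+\beta_k)-R(x_{-k}\beta_{-k}),&x_k\text{ binary}.\end{cases}$$
Let $\alpha_k=E[PE_k(x,\beta_o)]$ and $\tilde\alpha_k=N^{-1}\sum_iPE_k(x_i,\tilde\beta)$.

**Corollary 1.** *Under the conditions of Theorem 3 with $J>0$,*
$$\tilde\alpha_k=\frac1N\sum_{i=1}^NPE_k(x_i,\beta_o)+o_p(N^{-1/2}).$$
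*Hence $\sqrt N(\tilde\alpha_k-\alpha_k)\Rightarrow\mathcal N\big(0,\operatorname{Var}PE_k(x,\beta_o)\big)$, as if $\beta_o$ were known.*

## 5. A Trimmed Weighted Least Squares Estimator

Condition (4.2) can fail under CMW's assumptions, as Section 6.3 shows. We now give an estimator that is asymptotically normal whenever Assumption 1 holds and the model is correct. It combines Horrace–Oaxaca trimming with the weights of Goldberger (1964). It also keeps a small margin from the kinks, a device used by Chernozhukov and Hong (2002) in censored quantile regression.

Let $\bar\beta$ be the NLS estimator from the first $n=\lceil N/\log N\rceil$ observations. Let $\lambda_N$ be any fixed positive multiple of $N^{-1/2}\log N$. For $i>n$, put $\bar z_i=x_i\bar\beta$ and
$$W_i=\begin{cases}1/[\bar z_i(1-\bar z_i)],&\lambda_N\|x_i\|<\bar z_i<1-\lambda_N\|x_i\|,\\0,&\text{otherwise}.\end{cases}$$
Define
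$$S=\sum_{i>n}W_ix_i'x_i,\qquad \check\beta=S^{-1}\sum_{i>n}W_ix_i'y_i.\tag{5.1}$$

**Theorem 5.** *Suppose Assumption 1 holds and the model is correct. Then $S$ is invertible with probability tending to one, and:*

*(i) $S^{1/2}(\check\beta-\beta_o)\Rightarrow\mathcal N(0,I_K)$, and $t$ statistics based on the variance estimate $S^{-1}$ are asymptotically standard normal.*

*(ii) $NS^{-1}\le A^{-1}\Omega A^{-1}+o_p(1)I_K$. If $E(st)^2=\infty$ for all $t\ne0$, then $\check\beta-\beta_o=o_p(N^{-1/2})$.*

*(iii) If Assumption 2 holds and $J>0$, then (4.5) and Corollary 1 hold with $\check\beta$ in place of $\tilde\beta$.*

Parts (i) and (ii) allow purely discrete regressors, and they allow the index to equal zero or one with positive probability.

To accommodate misspecification we use a residual check of the kind studied by Stute (1997):
$$G_N=\sup_{v\in\mathbb R^K}\left|\frac1N\sum_{i=1}^N\big(y_i-R(x_i\hat\beta)\big)1\{x_i\le v\}\right|,$$
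where the inequality is coordinatewise. Set $\beta^*=\check\beta$ if $G_N\le N^{-1/4}$, and $\beta^*=\hat\beta$ otherwise.

**Corollary 2.** *Suppose Assumption 1 holds. If the model is correct, then $P(\beta^*=\check\beta)\to1$. Otherwise $P(\beta^*=\hat\beta)\to1$.*

Thus $\beta^*$ has the properties in Theorem 5 when the model is correct, and the asymptotic distribution of NLS when it is not. This statement concerns each fixed population. As with other pretest estimators, it is not a claim of uniformity over nearly correct models (Leeb and Pötscher, 2005).

## 6. Examples

### 6.1 A Correctly Specified Ramp

Let $x=(1,x_2)$ with $x_2\sim\mathrm{Uniform}(-3/2,3/2)$, and let $\beta_o=(1/2,1)'$. Then $z\sim\mathrm{Uniform}(-1,2)$ and
$$A=\operatorname{diag}(1/3,\,1/36),\qquad J=\operatorname{diag}(2/3,\,1/6).$$
Under (2.1), $\Omega_{22}=1/360$. The asymptotic variance of the slope estimate is $3.6/N$ for NLS. It is $12/(N\log N)$ for both $\tilde\beta$ and $\check\beta$.

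### 6.2 A Misspecified Ramp

Keep the same regressors and index, and fix $\varepsilon\in(0,1/6)$. Let $P(y=1\mid x)=R(z)+m(z)$, where
$$m(z)=\varepsilon\left[H\!\left(\frac z\omega\right)-H\!\left(\frac{z-1}\omega\right)\right]+c_\omega\,\iota\sin(2\pi z)$$
and $c_\omega$ is chosen so that $\int_0^1(z-\tfrac12)m(z)\,\mathrm dz=0$. The Appendix verifies that, for small $\omega>0$, this is a valid response probability and $\beta_o$ is the unique minimizer of $Q$ over $\mathbb R^2$. All of CMW's assumptions therefore hold, as does Assumption 2.

Here $B=\varepsilon J$, so
$$A-B=\operatorname{diag}\big((1-2\varepsilon)/3,\ (1-6\varepsilon)/36\big).$$
By Theorem 1, the asymptotic standard deviation of the NLS slope is $1/(1-6\varepsilon)$ times the value given by (2.2). A nominal 95% interval based on (2.2) has limiting coverage of about 67% when $\varepsilon=1/12$. Its limiting coverage tends to zero as $\varepsilon\uparrow1/6$.

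### 6.3 A Design Without Local Asymptotic Normality

Let the model be correct, with $x=(1,z)$ and $z$ uniform on $(-1,0)\cup(1/3,2/3)$. CMW's assumptions hold. The score is bounded, so $V(t)=O(\|t\|^2)$. But $T(t)=3\tau^2/4$ for $t=(\tau,0)'$ and small $\tau>0$. By Theorem 2 the model is not LAN under any normalization. Theorem 5 still applies.

## 7. Implications for Empirical Research

The appropriate estimator depends on how the ramp is being used. If it is an approximation to an unknown response probability, NLS has a clear target, but its standard errors should include the kink term $\hat B$.

If the ramp is taken to be the true response probability, NLS leaves much of the information unused. Maximum likelihood is a concave problem that always has a solution. Under (4.2) it is efficient, and the usual $t$ and likelihood ratio statistics are valid. Trimmed weighted least squares gives valid inference without that condition.

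The gain in (4.5) is logarithmic, and we have not measured its size in finite samples. Lower-order terms may matter, so we suggest standard errors based on $\tilde\Sigma^{-1}$ or $S^{-1}$ rather than on an estimate of $J$. The gain also depends on response probabilities actually reaching zero and one. Our results do not support using the ramp MLE as a quasi-MLE.

## Appendix

### Notation and Two Lemmas

Positive constants $c,C$ may depend on the population and may change from line to line. The coordinate vectors are $e_1,\dots,e_K$. Put
$$\Delta_t=R(z+xt)-R(z),\qquad d=yz+(1-y)(1-z),\qquad w=(2y-1)x.$$
Since $1-R(r)=R(1-r)$, the probability that $\beta_o+t$ assigns to outcome $y$ is $q_t=R(d+wt)$. The squared Hellinger distance is
$$h^2(t)=E\sum_{y=0}^1(\sqrt{q_t}-\sqrt{q_0})^2.$$

When the model is correct, almost surely either $\iota=1$ and $0<d<1$, or $\iota=0$ and $d\ge1$. In that case
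$$s=\iota w/d,\qquad E[s\mid x]=0,\qquad E[\,|st|\mid x]=2\iota|xt|,\tag{A.1}$$
and, with $\gamma(r,a)=\min\{a^2/r,r\}$,
$$V(t)=E\big[\iota\{\gamma(z,xt)+\gamma(1-z,xt)\}\big].\tag{A.2}$$

**Lemma 1.** *Suppose the model is correct, $E\|x\|^2<\infty$, and $A>0$. Then, for all $t$:*

*(a) each of $E\Delta_t^2$, $V(t)$ and $h^2(t)$ is at least $c\min\{\|t\|^2,1\}$;*

*(b) $V(t)\le Ch^2(t)$;*

*(c) $h^2(t)\le V(t)+2T(t)$.*

*Proof.* (a) Let $F_\eta=\{\iota=1,\ \kappa\ge\eta\|x\|\}$ and $A_\eta=E[x'x1_{F_\eta}]$. Since $A_\eta\to A$ as $\eta\downarrow0$, we can fix $\eta\in(0,1)$ with $A_\eta>0$. On $F_\eta$, for $\|t\|\le\eta$, we have $\Delta_t=xt$ and $|xt|\le|st|\le1$. So $E\Delta_t^2$ and $V(t)$ are at least $t'A_\eta t$. Both are nondecreasing along rays from the origin, which extends the bound to all $t$. Finally, $h^2(t)\ge E\Delta_t^2/2$.

(b) Write $a=xt$. Suppose $0<z\le1/2$; the case $1/2<z<1$ is symmetric. Put $a_0=\min\{|a|,z\}$. Then $|\Delta_t|\ge a_0$, so
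$$\big|\sqrt{R(z+a)}-\sqrt z\big|\ge\sqrt{z+a_0}-\sqrt z\ge\frac{a_0}{3\sqrt z}.$$
Also $\gamma(z,a)=a_0^2/z$ and $\gamma(1-z,a)\le2a^2$. Thus $V(t)\le9h^2(t)+2\|t\|^2E\|x\|^2$. Combine this with $V\le1$ and (a).

(c) If $|xt|\le\kappa$, then $q_t=q_0(1+st)$ with $|st|\le1$, and $(\sqrt{1+st}-1)^2\le(st)^2$. If $|xt|>\kappa$, use $\sum_y(\sqrt{q_t}-\sqrt{q_0})^2\le\sum_y|q_t-q_0|\le2|xt|$. ∎

**Lemma 2.** *Suppose $E\|x\|^2<\infty$ and Assumption 2 holds. Let $\psi(r,a,y)$ be measurable, continuous in $a$ except possibly where $|a|=|r|$, and such that*
$$\psi(\tau r,\tau a,y)=\tau\psi(r,a,y)\ \text{ for }\tau>0,\qquad|\psi(r,a,y)|\le C|a|1\{|a|\ge|r|\}.$$
*Then, for $j=0,1$ and $t\to0$,*
$$E\psi(z-j,xt,y)=\int\!\!\int_{\mathbb R}\psi(r,xt,y)\,\mathrm dr\,\mathrm d\mu_j+o(\|t\|^2).$$
*The event $|z-j|>\delta$ contributes $o(\|t\|^2)$ to $E|\psi(z-j,xt,y)|$.*

*Proof.* It suffices to consider sequences $t=\tau\nu$ with $\tau\downarrow0$, $\|\nu\|=1$ and $\nu\to\nu_*$. On $|z-j|>\delta$ we have $|\psi|\le C\delta^{-1}\tau^2\|x\|^21\{\|x\|>\delta/\tau\}$, whose expectation is $o(\tau^2)$.

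Substituting $z=j+\tau r$, the rest of the expectation equals
$$\tau^2\int_{|r|\le\delta/\tau}\int\psi(r,x\nu,y)\,\mathrm d\mu_{j+\tau r}\,\mathrm dr.$$
By the third-moment bound, the inner integral is at most $C\min\{1,r^{-2}\}$ in absolute value. By weak convergence and uniform integrability, it converges to $\int\psi(r,x\nu_*,y)\,\mathrm d\mu_j$ whenever $\mu_j(|x\nu_*|=|r|)=0$. This excludes only countably many $r$, so dominated convergence applies. The same argument with $\mu_j$ in place of $\mu_{j+\tau r}$ shows that the stated main term, divided by $\tau^2$, has the same limit. ∎

### Proof of Theorem 1

The loss is bounded and continuous in $\beta$, the set $\mathcal B$ is compact, and $\beta_o$ is unique. So $\hat\beta$ is consistent, as in Theorem 1 of CMW.

Let $\phi(r,a)=(r+a)_+-r_+-a1\{r>0\}$, where $r_+=\max\{r,0\}$. This function is nonnegative, satisfies the conditions of Lemma 2, and has $\int\phi(r,a)\,\mathrm dr=a^2/2$. Because $R(r)=r_+-(r-1)_+$ and $P(\kappa=0)=0$,
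$$\Delta_t=\iota\,xt+\phi(z,xt)-\phi(z-1,xt)\quad\text{a.s.}\tag{A.3}$$
Dominated convergence gives
$$E\Delta_t^2=t'At+o(\|t\|^2).\tag{A.4}$$

For $j=0,1$ we have $|u-(y-j)|\le|z-j|$. Replacing $u$ by $y-j$ in $E[u\phi(z-j,xt)]$ therefore changes it by at most $E[(xt)^21\{|z-j|\le|xt|\}]=o(\|t\|^2)$. Lemma 2 now yields
$$E[u\Delta_t]=E[u\iota x]\,t+\tfrac12t'Bt+o(\|t\|^2).$$
Since $Q(\beta_o+t)-Q(\beta_o)=E\Delta_t^2-2E[u\Delta_t]$ and $\beta_o$ is an interior minimizer, $E[u\iota x]=0$ and
$$Q(\beta_o+t)-Q(\beta_o)=t'(A-B)t+o(\|t\|^2).$$
In particular $A-B$ is positive semidefinite, and hence positive definite.

We apply Theorem 5.23 of van der Vaart (1998). It gives the usual sandwich limit for a consistent M-estimator under three conditions: the loss is almost surely differentiable at $\beta_o$; it is Lipschitz in $\beta$ with a square-integrable constant; and its expectation has a second-order expansion with nonsingular Hessian. Here the gradient is $-2x'u\iota$, the Lipschitz constant is $2\|x\|$, and the Hessian is $2(A-B)$. This proves (3.2).

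If $B\ne0$, then $B\ge0$ and $A-B>0$ imply $\det(A-B)<\det A$. Since $\Omega>0$, the variances in (2.2) and (3.2) then have different determinants.

The summands of $\hat A$ and $\hat\Omega$ are almost surely continuous at $\beta_o$ and dominated by $\|x\|^2$. These conditions give consistency by Lemma 4.3 of Newey and McFadden (1994).

For $\hat B$, finite second moments give $\max_i\|x_i\|=o_p(\sqrt N)$, so $\max_i|x_i(\hat\beta-\beta_o)|=o_p(1)$. With probability tending to one, only observations with $\kappa_i\le\delta$ contribute. Replacing $\hat\beta$ by $\beta_o$ then changes $\hat B$ by at most
$$b^{-2}\|\hat\beta-\beta_o\|\,\frac1N\sum_i\|x_i\|^31\{\kappa_i\le\delta\}=O_p(b^{-2}N^{-1/2})=o_p(1).$$
After this replacement, the expectation converges to $B$ by Assumption 2. For independent centered variables, $E|\sum X_i|^{3/2}\le2\sum E|X_i|^{3/2}$ (von Bahr and Esseen, 1965). So each centered entry has absolute moment of order $3/2$ equal to $O((Nb)^{-1/2})=o(1)$. ∎

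### Proof of Theorem 2

Steps 1–3 assume (4.2). Step 4 proves its necessity.

*Step 1: normalization.* Consider any matrices $D_N$ with $NV(D_N\theta)=O(1)$ for each $\theta$, and put $\xi=sD_N$. Lemma 1(a) and (4.2) give
$$\|D_N\|=O(N^{-1/2}),\qquad NT(D_N\theta)\to0\ \text{ for each }\theta.\tag{A.5}$$
The inequality $|st|>1$ implies $|xt|>\kappa$. By (A.1), therefore, $E[|st|1\{|st|>1\}]\le2T(t)$. Taking $t=D_N\theta/\epsilon$ gives
$$NE\big[|\xi\theta|1\{|\xi\theta|>\epsilon\}\big]\to0,\qquad NP(\|\xi\|>\epsilon)\to0\qquad\text{for all }\epsilon>0.\tag{A.6}$$

To construct matrices satisfying (4.4), we solve a scatter equation of the type studied by Maronna (1976). For $\Sigma>0$, let
$$\Phi(\Sigma)=NE\left[\frac{s's}{1+s\Sigma^{-1}s'}\right].$$
This map is continuous and order preserving. Since $A>0$, we have $\Phi(I_K)\ge I_K$ for large $N$. For fixed $N$ and large $M$,
$$\Phi(MI_K)\le M\cdot NE\left[\frac{\|s\|^2}{M+\|s\|^2}\right]I_K\le MI_K.$$
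So the iterates of $\Phi$ starting at $I_K$ increase to a fixed point $\Sigma_N$. With $D_N=\Sigma_N^{-1/2}$,
$$NE\left[\frac{\xi'\xi}{1+\|\xi\|^2}\right]=I_K.$$

Taking traces shows that $NV(D_N\theta)=O(1)$, so (A.6) applies. The quantities $\min\{(\xi\theta)^2,1\}$ and $(\xi\theta)^2/(1+\|\xi\|^2)$ are bounded. For small $\epsilon$, they agree within a factor $1+\epsilon^2$ on $\{\|\xi\|\le\epsilon\}$. Letting $N\to\infty$ and then $\epsilon\downarrow0$ proves (4.4).

*Step 2: the likelihood expansion.* Take any $D_N$ satisfying (4.4). Fix $\theta$, and write $t=D_N\theta$ and $\zeta_i=\xi_i\theta=s_it$. These variables have mean zero. By (4.4) and (A.6), for every $\epsilon\in(0,1]$,
$$\max_i|\zeta_i|\overset p\to0,\qquad NE[\zeta1\{|\zeta|\le1\}]\to0,\qquad NE[\zeta^21\{|\zeta|\le\epsilon\}]\to\|\theta\|^2.$$
The Lindeberg theorem, applied after truncation at one, gives $\sum_i\zeta_i\Rightarrow\mathcal N(0,\|\theta\|^2)$. The variance of $\sum_i\zeta_i^21\{|\zeta_i|\le\epsilon\}$ is at most $\epsilon^2(\|\theta\|^2+o(1))$, so $\sum_i\zeta_i^2\overset p\to\|\theta\|^2$. By the Cramér–Wold device and polarization,
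$$Z_N\equiv\sum_i\xi_i'\Rightarrow\mathcal N(0,I_K),\qquad\sum_i\xi_i'\xi_i\overset p\to I_K.\tag{A.7}$$

Write $q_t/q_0=1+st+\rho$. Then
$$q_0\rho=R(d+wt)-R(d)-\iota\,wt.$$
This vanishes when $|xt|\le\kappa$, and its absolute value never exceeds $|xt|$. Summing over the two outcomes gives $E\sum_i|\rho_i|\le2NT(t)\to0$. A Taylor expansion yields
$$\Lambda_N(\theta)=\sum_i\log(1+\zeta_i+\rho_i)=\sum_i\zeta_i-\tfrac12\sum_i\zeta_i^2+o_p(1),$$
which is (4.3).

*Step 3: the MLE and efficiency.* With probability tending to one, $\Lambda_N$ is finite at the vertices of any fixed cube, and hence on the whole cube by concavity. Pointwise convergence in probability of concave functions on an open convex set to a finite nonrandom limit is uniform on compact subsets (Pollard, 1991). Applied to $\Lambda_N(\theta)-\theta'Z_N$, this shows that (4.3) holds uniformly on compact sets.

Fix $\epsilon>0$. Since $Z_N=O_p(1)$, with probability tending to one $\Lambda_N(Z_N)$ exceeds every value of $\Lambda_N$ on the sphere $\|\theta-Z_N\|=\epsilon$. Concavity places all maximizers inside that sphere. Hence
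$$D_N^{-1}(\tilde\beta-\beta_o)=Z_N+o_p(1),\tag{A.8}$$
which proves (i).

The inequality in (ii) is the Hájek–Le Cam local asymptotic minimax theorem, which holds for any experiments satisfying (4.3) (van der Vaart and Wellner, 1996, Theorem 3.11.5). For attainment, let $\theta_N\to\theta$. By the uniform version of (4.3) and Le Cam's third lemma, under $\beta_o+D_N\theta_N$ we have $Z_N\Rightarrow\mathcal N(\theta,I_K)$, and (A.8) continues to hold by contiguity. For bounded continuous $\ell$, the risk of the MLE therefore converges to $E\ell(Z)$ uniformly over $\|\theta\|\le M$.

*Step 4: necessity.* Suppose (4.3) holds for some nonsingular $D_N$. We begin as in Oosterhoff and van Zwet (1979). Since $Ee^{\Lambda_N(\theta)}\le1$, the variables $e^{\Lambda_N(\theta)/2}$ are uniformly integrable. Thus
$$\big(1-\tfrac12h^2(D_N\theta)\big)^N=Ee^{\Lambda_N(\theta)/2}\to e^{-\|\theta\|^2/8},$$
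so that
$$Nh^2(D_N\theta)\to\|\theta\|^2/4.\tag{A.9}$$
Lemma 1 gives $\|D_N\|=O(N^{-1/2})$ and $NV(D_N\theta)=O(1)$.

Let $t=D_N\theta$. By (A.9), each summand $\log(q_t/q_0)$ tends to zero in probability. The probability that any summand equals $-\infty$ also tends to zero, by (4.3). When sums of independent, uniformly negligible variables have a normal limit, the largest absolute summand tends to zero in probability (Kallenberg, 2002, Theorem 5.15). So the event that some observation has $q_t\ge2q_0$ has vanishing probability under $\beta_o$.

By (4.3) and Le Cam's first lemma, this event also has vanishing probability under $\beta_o+t$. It follows that $N\pi(D_N\theta)\to0$ for every $\theta$, where
$$\pi(t)=E\sum_yq_t1\{q_t\ge2q_0\}.$$

Suppose $\kappa<|xt|\le1/2$. One of the two outcomes has $|d|=\kappa$. For that outcome $q_0\le|xt|$, while one of $q_{3t}$ and $q_{-3t}$ is at least $2|xt|$. Consequently,
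$$T(t)\le\pi(3t)+\pi(-3t)+2E\big[(xt)^21\{|xt|>1/2\}\big].$$
The last term is $o(\|t\|^2)$, so $NT(D_N\theta)\to0$ for every $\theta$.

For $\|\theta\|\le M$ we have $T(D_N\theta)\le\sum_jT(KMD_Ne_j)$, and the same inequality holds for $V$. Hence, for every $M$ and some constant $C_0$,
$$\sup_{\|\theta\|\le M}NT(D_N\theta)\to0,\qquad\sup_{\|\theta\|\le1}NV(D_N\theta)\le C_0.\tag{A.10}$$

If (4.2) fails, there are $\epsilon>0$ and nonzero $t_l\to0$ with $T(t_l)\ge\epsilon V(t_l)$. Set $N=N_l=\lceil1/V(t_l)\rceil$, which tends to infinity, and $\theta_l=D_N^{-1}t_l$. Then $NT(t_l)\ge\epsilon$, so $\|\theta_l\|\to\infty$ by (A.10). Pass to a subsequence along which $\nu_l=\theta_l/\|\theta_l\|\to\nu$.

The function $V$ is nondecreasing along rays and satisfies $V(t_1+t_2)\le2V(t_1)+2V(t_2)$. For fixed $M$ and large $l$, therefore,
$$NV(MD_N\nu)\le2NV(t_l)+2NV\big(MD_N(\nu-\nu_l)\big)\le4+2C_0.$$
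Lemma 1(c), (A.9) and (A.10) now give $M^2/4\le4+2C_0$ for every $M$, a contradiction. ∎

### Proof of Theorem 3

Lemma 2 with $\psi=|a|1\{|a|>|r|\}$, applied at both kinks, gives
$$T(t)\le2t'Jt+o(\|t\|^2).\tag{A.11}$$

To evaluate $V$, put $\psi(r,a)=4\gamma(r,a/2)-\gamma(r,a)$ for $r>0$, and $\psi=0$ otherwise. Explicitly, $\psi$ equals $3r$ for $0<r\le|a|/2$, equals $a^2/r-r$ for $|a|/2<r<|a|$, and vanishes elsewhere. It satisfies the conditions of Lemma 2, and $\int\psi(r,a)\,\mathrm dr=a^2\log2$. By (A.2),
$$4V(t/2)-V(t)=E\big[\iota\{\psi(z,xt)+\psi(1-z,xt)\}\big]=(\log2)\,t'Jt+o(\|t\|^2).$$
The factor $\iota$ can be dropped here by the last assertion of Lemma 2.

Write $v(t)=V(t)/\|t\|^2$ and $\nu=t/\|t\|$. We have shown that, uniformly in the direction $\nu$,
$$v(t/2)-v(t)=(\log2)\,\nu'J\nu+o(1).\tag{A.12}$$
Fix an integer $l\ge1$. Applying (A.12) $l$ times, and using $v(2^lt)\ge c$ from Lemma 1(a), gives
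$$v(t)\ge c+l(\log2)\,\nu'J\nu+o(1).$$
Together with (A.11), this implies $\limsup_{t\to0}T(t)/V(t)\le2/(l\log2)$. Since $l$ is arbitrary, (4.2) holds.

Next sum (A.12) over all dyadic scales between $\|t\|$ and one. The function $v$ is bounded outside any neighborhood of zero, so
$$V(t)=\big(t'Jt+o(\|t\|^2)\big)\log(1/\|t\|).$$
If $J>0$, $\theta\ne0$ and $t=(\tfrac12JN\log N)^{-1/2}\theta$, then $\log(1/\|t\|)\sim\tfrac12\log N$. Hence $NV(t)\to\|\theta\|^2$. Theorem 2 gives the remaining claims. ∎

### Proof of Theorem 4

First, (4.2) implies $P(\kappa=0)=0$. Indeed, $T(\tau e_1)\ge\tau P(\kappa=0)$, whereas $V(\tau e_1)=o(\tau)$ by dominated convergence and $E\|s\|<\infty$.

Let $\tilde t=\tilde\beta-\beta_o$. By (A.5), (A.6), (A.8) and $\max_i\|x_i\|=o_p(\sqrt N)$,
$$\max_i|s_i\tilde t|\overset p\to0,\qquad\max_i|x_i\tilde t|\overset p\to0.$$
Since $|q_t/q_0-1|\le\max\{|st|,|xt|\}$, the ratios $q_{\tilde t,i}/q_{0,i}$ tend to one uniformly in $i$. Now
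$$\tilde\Sigma=\sum_ix_i'x_i\,1\{0<\tilde z_i<1\}/q_{\tilde t,i}^2,$$
so replacing $q_{\tilde t,i}$ by $q_{0,i}$ changes every quadratic form by a factor $1+o_p(1)$, uniformly.

The indicator differs from $\iota_i$ only if $\kappa_i\le|x_i\tilde t|$. With probability tending to one, all such observations have $q_{0,i}>1/2$, since otherwise $\kappa_i=d_i$ and $|s_i\tilde t|\ge1$. For any $\epsilon>0$, with probability tending to one, replacing the indicator by $\iota_i$ therefore changes the normalized matrix by at most
$$4\|D_N\|^2\sum_i\|x_i\|^21\{\kappa_i\le\epsilon\}\le CE\big[\|x\|^21\{\kappa\le\epsilon\}\big]+o_p(1).$$
The expectation tends to zero with $\epsilon$. Hence $D_N'\tilde\Sigma D_N=\sum_i\xi_i'\xi_i+o_p(1)\overset p\to I_K$ by (A.7).

By (A.8), the $t$ statistic equals $a_NZ_N+o_p(1)$, where $a_N=aD_N/\|aD_N\|$ is a nonrandom unit vector. Passing to subsequences along which $a_N$ converges proves its normal limit. Finally, the uniform version of (4.3) and (A.8) show that the likelihood ratio statistic equals $\|Z_N\|^2+o_p(1)$. ∎

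### Proof of Corollary 1

We use only that $\tilde t=o_p(N^{-1/2})$. For a binary regressor, $PE_k$ is Lipschitz in $\beta$ with constant $2\|x\|+1$, which gives the expansion.

For a continuous regressor, choose $\tau_N=o(N^{-1/2})$ with $P(\|\tilde t\|>\tau_N)\to0$. With probability tending to one, the error in the expansion is at most
$$\tau_N+|\beta_{ko}|\,\frac1N\sum_i1\{\kappa_i\le\tau_N\|x_i\|\}.$$
By Assumption 2 and Markov's inequality,
$$P(\kappa\le\tau\|x\|)\le C\int_{\mathbb R}\min\{1,\tau^3/|r|^3\}\,\mathrm dr+P(\|x\|>\delta/\tau)=O(\tau).$$
So the error is $O_p(\tau_N)$. In both cases the central limit theorem completes the proof. ∎

### Proof of Theorem 5

Under a correct model, $Q(\beta_o+t)-Q(\beta_o)=E\Delta_t^2$, which grows quadratically near zero by Lemma 1(a). A consistent M-estimator converges at the square-root rate when its population criterion has quadratic growth and its loss is Lipschitz with a square-integrable constant (van der Vaart, 1998, Theorem 5.52 and the proof of Corollary 5.53). Thus $\bar\beta-\beta_o=O_p(n^{-1/2})$, and
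$$\epsilon_N\equiv\|\bar\beta-\beta_o\|/\lambda_N\overset p\to0.$$

We work on the event $\epsilon_N\le1/2$. If $W_i>0$, then $|z_i-\bar z_i|\le\epsilon_N\min\{\bar z_i,1-\bar z_i\}$. Hence
$$0<z_i<1,\qquad(1-\epsilon_N)^2\le W_iz_i(1-z_i)\le(1+\epsilon_N)^2.\tag{A.13}$$

With $F_\eta$ as in Lemma 1, define
$$X(\eta)=\frac{x'x\,1_{F_\eta}}{z(1-z)},\qquad\mathcal I_\eta=EX(\eta).$$
Note that $\|X(\eta)\|\le2\|x\|/\eta$. Every observation $i>n$ in $F_{2\lambda_N}$ is retained, and every retained observation is in $F_{\lambda_N/2}$. Therefore
$$(1-\epsilon_N)^2\sum_{i>n}X_i(2\lambda_N)\le S\le(1+\epsilon_N)^2\sum_{i>n}X_i(\lambda_N/2).\tag{A.14}$$
For each small fixed $\eta$ we have $\mathcal I_\eta\ge A_\eta>0$. The lower bound and the law of large numbers show that $S$ is invertible with probability tending to one, and that
$$NS^{-1}\le\mathcal I_\eta^{-1}+o_p(1)I_K.\tag{A.15}$$

(i) By (A.13), $y_i=x_i\beta_o+u_i$ for every retained observation. Thus
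$$S^{1/2}(\check\beta-\beta_o)=\sum_{i>n}S^{-1/2}W_ix_i'u_i.$$
Condition on the first $n$ observations and on all regressors. The summands are then independent with mean zero. By (A.13), their total variance lies between $(1-\epsilon_N)^2I_K$ and $(1+\epsilon_N)^2I_K$. Since $W_i\|x_i\|\le2/\lambda_N$, every summand has norm at most
$$2\|S^{-1/2}\|/\lambda_N=O_p(1/\log N).$$
The Berry–Esseen theorem gives conditional convergence to $\mathcal N(0,1)$ along every unit direction, uniformly in the direction. This proves joint normality. It also covers $t$ statistics, whose directions depend only on the conditioning variables.

(ii) Let $\Omega_\eta=E[x'x\,z(1-z)1_{F_\eta}]$. The matrix Cauchy–Schwarz inequality gives $\mathcal I_\eta^{-1}\le A_\eta^{-1}\Omega_\eta A_\eta^{-1}$. The right side tends to $A^{-1}\Omega A^{-1}$ as $\eta\downarrow0$, so (A.15) gives the first claim.

If $E(st)^2=\infty$ for all $t\ne0$, then $t'\mathcal I_\eta t\uparrow\infty$ as $\eta\downarrow0$. By monotonicity and compactness, the divergence is uniform on the unit sphere. Thus $NS^{-1}\overset p\to0$, and (i) gives the second claim.

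(iii) The region $\kappa>\delta$ contributes $O(1)$ to $\mathcal I_\eta$. For $\eta<\delta$, the region near zero contributes
$$\int_\eta^\delta\frac1{r(1-r)}\int x'x\,1\{\|x\|\le r/\eta\}\,\mathrm d\mu_r\,\mathrm dr.$$
By the third-moment bound, removing the indicator changes this by at most $C\int_\eta^\delta\eta r^{-2}\,\mathrm dr=O(1)$. Also $\int x'x\,\mathrm d\mu_r\to\int x'x\,\mathrm d\mu_0$ as $r\to0$. The region near one is treated in the same way, so
$$\mathcal I_\eta=(J+o(1))\log(1/\eta).$$

For $\eta=2\lambda_N$ or $\eta=\lambda_N/2$, each entry of $N^{-1}\sum_{i>n}X_i(\eta)$ has variance $O(1/(N\lambda_N^2))=o(1)$. Since $\log(1/\lambda_N)\sim\tfrac12\log N$, (A.14) gives $S/(N\log N)\overset p\to J/2$. Part (i) now yields (4.5) for $\check\beta$, and the proof of Corollary 1 applies unchanged. ∎

### Proof of Corollary 2

Replacing $\hat\beta$ by $\beta_o$ changes $G_N$ by at most $\|\hat\beta-\beta_o\|N^{-1}\sum_i\|x_i\|$. The functions $u1\{x\le v\}$ form a bounded VC-subgraph class, and so a Donsker class. Hence
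$$G_N=\sup_v\big|E[u1\{x\le v\}]\big|+O_p\big(N^{-1/2}+\|\hat\beta-\beta_o\|\big).$$
If the model is correct, the supremum is zero and $\hat\beta-\beta_o=O_p(N^{-1/2})$, as in the proof of Theorem 5. Thus $P(G_N\le N^{-1/4})\to1$.

Otherwise $E[u\mid x]$ is not almost surely zero. The supremum is then positive, because orthants determine a finite signed measure. Since $\hat\beta$ is consistent, $P(G_N\le N^{-1/4})\to0$. ∎

### Verification of the Example in Section 6.2

Take $\omega<1/2$. Since $\int_0^1(z-\tfrac12)\sin(2\pi z)\,\mathrm dz\ne0$, the constant $c_\omega$ exists and is $O(\omega)$. Once $|c_\omega|\le1/(2\pi)$, the function $R+m$ takes values in $[0,1]$. The antisymmetry $m(1-z)=-m(z)$ and the choice of $c_\omega$ give $E[m(z)\iota x]=0$.

The quantities $E\Delta_t^2$ and $E\phi(z-j,xt)$ are the same as in the correct model of Section 6.1. In particular, they do not depend on $\omega$. By (A.3), (A.4), Lemma 2 and $|m|\le\varepsilon+|c_\omega|$,
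$$Q(\beta_o+t)-Q(\beta_o)=E\Delta_t^2-2E[m(z)\Delta_t]\ge t'\big[A-(\varepsilon+|c_\omega|)J\big]t+o(\|t\|^2),$$
uniformly over small $\omega$. Since $A-\varepsilon J>0$, there is $r_0\in(0,1)$ such that the left side is positive for $0<\|t\|\le r_0$ and all small $\omega$.

For $\|t\|\ge r_0$, Lemma 1(a) gives $E\Delta_t^2\ge cr_0^2$, while $|E[m(z)\Delta_t]|\le E|m(z)|=O(\omega)$. Thus $\beta_o$ is the unique global minimizer for all sufficiently small $\omega$.

Finally, the response probability is continuous and equals $\varepsilon$ at $z=0$ and $1-\varepsilon$ at $z=1$. So Assumption 2 holds and $B=\varepsilon J$. ∎
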